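# Solving LipSDP in Nearly Linear Time at Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** LipSDP is a standard semidefinite program for certifying the Lipschitz constant of a neural network. Solvers that provably approach its optimum cost a high power of the width, while the methods that reach large networks give up that guarantee. We show that LipSDP can be solved in time nearly linear in the cost of evaluating the network. For any acyclic architecture and any $\delta>0$, our randomized algorithm makes $\tilde O(\delta^{-6})$ forward and backward passes and returns a feasible certificate. The certified bound is at most $1+\delta$ times the LipSDP optimum for slope intervals widened by the factor $1+\delta$. The number of passes is polylogarithmic in both width and depth, and does not depend on the weights. At depth $K$, the bound is within $(1+\delta)^K$ of the unmodified optimum. For residual networks with branches of size $O(1/K)$, it is within $1+O(\delta)$ at every depth. We also prove that a guarantee of this relaxed form is necessary: on plain feedforward networks, coming within a factor of two of the unmodified optimum takes $\Omega(\sqrt K)$ passes.

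## I. Introduction

Neural networks now serve as classifiers and controllers in systems whose failures are costly, and their sensitivity to small input changes is a main obstacle to trusting them. This sensitivity is measured by the Lipschitz constant of the network $f$, the least $L$ for which
$$\|f(x)-f(x')\|\le L\|x-x'\|\quad\text{for all }x,x'.$$

Computing $L$ is NP-hard [1], so one looks for certified upper bounds. LipSDP [2] obtains such a bound from a semidefinite program with one multiplier per neuron. Its matrix inequality has a row for every neuron, which makes it expensive. Xue et al. [3] split this inequality along the cliques of a chordal graph and observed large speedups on deep networks. Each clique still carries a dense matrix variable, so the cost grows quickly with the width. Later methods handle much larger networks by restricting the multipliers or choosing them greedily. This leaves open whether near-optimal certificates are inherently more expensive than crude ones, such as the product of the layer norms.

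In this paper we show that, at fixed accuracy and up to logarithmic factors, they are not. Our contributions are the following.

- We solve LipSDP with *backward error* $\delta$ using $\tilde O(\delta^{-6})$ passes through the network (Theorem 2). For ReLU networks, this means that the certificate is valid for slopes in $[0,1]$ and is, up to a factor $1+\delta$, as good as the best one for slopes in $[-\delta/2,1+\delta/2]$. Convolutions and arbitrary skip connections are allowed.
- We derive this from an algorithm that finds a diagonal scaling of a triangular operator that is nearly maximal *in every coordinate at once* (Theorem 1). Such scalings can be joined recursively, which removes the dependence on depth and conditioning.
- We convert the backward error into a relative error (Theorem 3). We also show that no method with polylogarithmically many passes achieves constant relative error on all deep networks (Theorem 4).

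### A. Related Work

Exact reformulations of LipSDP use chordal sparsity [3] or layerwise dissipation inequalities [4]. The strongest running times that we know for such structured programs come from interior-point methods for small treewidth [5], [6]. For depth $K$ and width $w$, the bound of Gu and Song [6] reads $\tilde O(Kw^{2\omega+3/2})$, where $\omega\ge2$ is the matrix multiplication exponent, with logarithmic dependence on the accuracy. Our bound for dense layers is $\tilde O(Kw^2\delta^{-6})$.

ECLipsE [7], the bounds of Syed and Hu [8], and FLIP [9] fix the multipliers one layer at a time, and the fastest of them take about $Kw^3$ operations. FLIP bounds its suboptimality a posteriori, but none of these methods is guaranteed to come arbitrarily close to the optimum. Wang et al. [10] apply subgradient methods to an exact eigenvalue formulation of LipSDP. We know of no iteration bound for that approach that is independent of the weights.

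With one hidden layer and a scalar output, LipSDP is a program of Max-Cut type [11]. Nearly linear algorithms are known for programs of this kind [12], [13] and for diagonal preconditioning [14]. They do not treat compositions of layers.

Several of our ingredients are borrowed. The link between multipliers and diagonal scalings is classical in robust control [15], and loop transformations were used for Lipschitz bounds in [16]. Our inner iteration is a simultaneous, Schatten-norm version of Osborne's balancing [17], [18]. Sketched Schatten potentials with increasing weights appear in packing solvers [19]. Retiring a constant fraction of the nodes per round follows a reduction from shortest paths to transshipment [20]. The lower bound uses Gaussian conditioning, as do the eigenvalue lower bounds of [21].

## II. Background and Problem Formulation

This section fixes the cost model and rewrites LipSDP as a scaling problem. Logarithms are natural unless a base is shown, and inequalities between vectors are entrywise.

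### A. Networks and Passes

A network of depth $K$ has neurons arranged in levels $1,\dots,K-1$. The input of each neuron is an affine function of the network input and of the activations at lower levels. The output is an affine function of the input and of all activations. The activation of neuron $i$ has slopes in $[\underline s_i,\overline s_i]$. Let $N$ be the total number of inputs, neurons and outputs.

Compare the network at two inputs. Let $u$, $y_i$ and $z$ be the differences of the network input, of the input of neuron $i$, and of the output. The difference of the activation of neuron $i$ can be written as
$$\tfrac12(\overline s_i+\underline s_i)\,y_i+\tfrac12(\overline s_i-\underline s_i)\,p_i,\qquad |p_i|\le|y_i|. \tag{1}$$
If $p$ is treated as a free variable, the network defines a linear map
$$(y,z)=M(u,p).$$
We assume that the row of $M$ of each neuron is nonzero, and that some output row is nonzero. Otherwise that neuron, or the whole network, is constant.

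The matrix $M$ is typically dense below its diagonal, and we never form it. It is evaluated in $K$ linear *stages*. Stage $k$ receives $p$ at level $k-1$ (or $u$, if $k=1$), may read anything computed earlier, and produces $y$ at level $k$ (or $z$, if $k=K$). In a feedforward network $x_{k+1}=\phi(W_kx_k+b_k)$ with output $W_Kx_K+b_K$, stage $k$ makes one product with $W_k$. Backpropagation runs the transposed stages in reverse order and evaluates $M^\top$.

An algorithm uses $X$ *passes* if it runs each stage and its transpose at most $X$ times. Let $\mathcal T\ge N$ be the cost of one pass. We count exact real operations, including elementary functions and Gaussian samples.

### B. LipSDP

For $\rho\ge1$, let $L(\rho)$ be the infimum of $\sqrt\gamma$ over all $\gamma\ge0$ and $t\ge0$ such that
$$\|z\|^2+\sum_i t_i(\rho^2y_i^2-p_i^2)\le\gamma\|u\|^2\quad\text{for all }(u,p). \tag{2}$$
LipSDP is the case $\rho=1$, and we call its feasible points *certificates*. By (1), a certificate proves that $f$ is $\sqrt\gamma$-Lipschitz. The number $L(\rho)$ is nondecreasing in $\rho$. It is the LipSDP optimum after every slope interval has been widened by the factor $\rho$ about its midpoint.

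For feedforward networks, (2) with $\rho=1$ is the constraint $Z(\gamma)\preceq0$ of [3] with diagonal $T$, written in the variables (1), with $t_i=\frac12(\overline s-\underline s)^2T_{ii}$. This is the case $\tau=0$ of [3]. Off-diagonal multipliers do not give valid bounds in general [22].

Testing (2) on unit vectors gives $t_j\ge t_iM_{ij}^2$, where outputs have multiplier $1$ and inputs have multiplier $\gamma$. Following nonzero entries from an output back to an input shows that $L(1)>0$.

### C. Diagonal Scaling

A *triangular system* is a matrix $M$ whose rows and columns are distributed among *nodes* $\nu$. Each node has a level, and the block $M_{\nu\nu'}$ vanishes unless $\nu$ has a higher level than $\nu'$. A node may own no rows or no columns. As above, $M$ is evaluated by stages, one for each level after the lowest. The submatrix on levels $k,\dots,k'$ is applied by running stages $k+1,\dots,k'$ with all earlier values set to zero.

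For positive node weights $t$, let $M[t]$ have blocks $\sqrt{t_\nu/t_{\nu'}}\,M_{\nu\nu'}$. Using the spectral norm, define
$$\mathcal C(\sigma)=\{t>0:\|M[t]\|\le\sigma\}.$$
This is a convex cone, since membership is equivalent to
$$\sum_\nu t_\nu\|(Mp)_\nu\|^2\le\sigma^2\sum_\nu t_\nu\|p_\nu\|^2\quad\text{for all }p. \tag{3}$$
Weights that decay fast enough with the level belong to $\mathcal C(\sigma)$, for any given $\sigma>0$. Adding a small multiple of such weights to a solution of (2) shows that $L(\rho)$ does not change if we require $t>0$.

We use one classical trace inequality.

**Lemma 1** (Lieb–Thirring; see [23, Ch. IX]). *If $B,C\succeq0$ and $q$ is a positive integer, then $\operatorname{tr}\big((BCB)^q\big)\le\operatorname{tr}(B^qC^qB^q)$.*

## III. Recursive Scaling for LipSDP

We first solve a scaling problem in Theorem 1 and then deduce our main result, Theorem 2. All proofs are in the appendix.

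**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1]$, and let $n\ge C_0/\delta$ bound the numbers of rows, columns, nodes and levels of a triangular system. Let caps $h_\nu\in(0,\infty]$ be given, with $h_\nu$ finite whenever $\nu$ has no nonzero row. A randomized algorithm using $O(\delta^{-5}\log^{11}n)$ passes returns, with probability at least $1-1/n$, weights $t\in\mathcal C(1)$ with $t\le h$ such that*
$$t\ge n^{-6}s\qquad\text{for every }s\in\mathcal C(e^{-\delta})\text{ with }s\le h.$$

The difficulty is that good weights can span a range that is exponential in the depth, and the analysis of a multiplicative update method pays for the logarithm of that range. We avoid this by divide and conquer.

The algorithm first solves the lower half of the levels. It uses the result to set caps on the upper half, and then solves the upper half. Because the guarantee holds in every coordinate, the joined weights are within a factor $n^{19}$ of maximal, whichever lower nodes turn out to matter. A balancing iteration restores the factor $n^6$, and it only has to move the weights over a polynomial range. The losses therefore do not accumulate, and each stage takes part in only $O(\log n)$ subproblems.

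To remove the remaining polynomial factor, we apply Theorem 1 to $O(\delta^{-1}\log n)$ copies of the network placed in series, and keep the best copy.

**Theorem 2.** *Let $\delta,\eta\in(0,1]$. For every network as in Section II-A, a randomized algorithm using*
$$X=O\!\left(\delta^{-6}\log^{12}\frac{N}{\delta\eta}\right)$$
*passes and $O(X\mathcal T)$ operations returns, with probability at least $1-\eta$, a certificate $(t,\gamma)$ with*
$$L(1)\le\sqrt\gamma\le(1+\delta)\,L(1+\delta).$$

The widened intervals enter only the benchmark. The certificate is feasible for the original program. Since the slope intervals may differ between neurons, the theorem also covers local Lipschitz bounds based on given local slopes.

## IV. Accuracy and Limits

We now compare the output of Theorem 2 with the unmodified optimum $L(1)$. There are two questions.

**(Q1)** How large can the relative error be?

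**(Q2)** Can polylogarithmically many passes give a small relative error on every network?

### A. (Q1) Relative Error

Define the *effective depth* $K_{\rm eff}=1+\log_2\big(L(2)/L(1)\big)$.

**Theorem 3.** *For every network, $1\le K_{\rm eff}\le K$, and for $\delta\in(0,1]$,*
$$(1+\delta)L(1+\delta)\le(1+\delta)^{K_{\rm eff}}L(1).$$
*For a residual network $x_{k+1}=x_k+V_k\phi(W_kx_k+b_k)$ with output $x_K$ and slopes in $[0,1]$,*
$$K_{\rm eff}\le1+3\sum_k\|V_k\|\|W_k\|.$$

Given any upper bound $K'\ge K_{\rm eff}$ and any $\varepsilon\in(0,1]$, the choice $\delta=\varepsilon/(2K')$ thus gives a $(1+\varepsilon)$-optimal certificate in $\tilde O((K'/\varepsilon)^6)$ passes. For residual networks with $\|V_k\|\|W_k\|=O(1/K)$, this is $\tilde O(\varepsilon^{-6})$ passes at every depth.

### B. (Q2) A Lower Bound

The answer to the second question is no, already for feedforward ReLU networks.

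**Theorem 4.** *Fix slopes $\underline s<\overline s$. There is $c>0$ such that the following holds for all $\delta\in(0,c]$ and all positive multiples $K$ of $3$. Consider a randomized algorithm that accesses a feedforward network of depth $K$ and width at most $1/\delta$ only through matrix-vector products with the $W_k$ and $W_k^\top$. Suppose that on every such network, with probability at least $2/3$, it returns a certificate with $\sqrt\gamma\le(1+\delta)^KL(1)$. Then it makes at least $cK/\sqrt\delta$ products in the worst case.*

Taking $\delta=1/K$ shows that a factor of two requires $\Omega(\sqrt K)$ passes. By Theorem 3, it also follows that polynomial dependence on $1/\delta$ is unavoidable in Theorem 2.

### C. Discussion

The optimal exponent of $1/\delta$ lies between $1/2$ and $6$, and we do not determine it. Our constants and logarithmic factors are large, and we make no claim about practical speed. Interior-point methods retain the better bounds at high accuracy. Our results concern the optimum of LipSDP and do not address its gap to the true Lipschitz constant.

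The algorithm fails with probability at most $\eta$. For a feedforward network of width $w$, its output can be checked deterministically by a block tridiagonal factorization in $O(Kw^3)$ operations.

## V. Conclusions

At any fixed backward error, LipSDP can be solved with polylogarithmically many forward and backward passes, for every acyclic architecture and all weights. The proof joins coordinatewise near-maximal scalings recursively, passing one number per neuron across each cut. For residual networks with branches of size $O(1/K)$, this gives a nearly linear time approximation scheme for the optimum itself. For general deep networks, no such scheme exists in the pass model.

## Appendix

### A. Proof of Theorem 1

Call $s$ a *competitor* if $s\in\mathcal C(e^{-\delta})$ and $s\le h$. Set
$$R=20\log n,\qquad \ell=\lceil R/\delta\rceil,\qquad \alpha=\frac1{100\ell}.$$
Let $q$ be the least odd integer with $q\ge5\alpha^{-1}\log n$, and set
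$$\mu=\frac1{4qR},\qquad \zeta=\frac{\sqrt{\alpha\mu}}4.$$
Both $1/\alpha$ and $1/\mu$ are $O(\delta^{-1}\log^3n)$. For large $C_0$ we therefore have
$$\alpha,\mu\ge n^{-3/2},\qquad \zeta\ge n^{-2},\qquad 3\alpha\le2\alpha\lceil\log_2n\rceil\le\delta/4. \tag{4}$$
These parameters stay fixed throughout the recursion.

A *sketch* of a matrix $B$ is $BG$, where $G$ is a fresh matrix with $d$ columns and independent $\mathcal N(0,1/d)$ entries. It is *accurate* if the norm of each of its rows is within a factor $e^{\pm\alpha}$ of the norm of the same row of $B$. We assume for now that all sketches are accurate.

Let $\sigma_j=e^{-\delta/4+2\alpha j}$. We prove the following claim by induction on $j\le\lceil\log_2n\rceil$:

> On a system with at most $2^j$ levels, we can compute $t\in\mathcal C(\sigma_j)$ such that $t\le h$ and $t\ge n^{-6}s$ for every competitor $s$.

This suffices, because $\sigma_j\le1$ by (4). With one level, $M=0$ and $h$ is finite, so we return $t=h$. Otherwise, split the levels into a lower and an upper part, each with at most $2^{j-1}$ levels. Steps 1–3 give the induction step, and Step 4 bounds the cost.

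**Step 1.** Solve the lower part recursively, obtaining $t^-$. The restriction of a competitor $s$ is a competitor for the lower part, so $t^-\ge n^{-6}s$ there. For each upper node, define
$$m_\nu=\sum_{\nu'\text{ lower}}\|M_{\nu\nu'}\|_F^2/t^-_{\nu'}.$$
One sketch gives estimates with $m_\nu\le\hat m_\nu\le2m_\nu$. Solve the upper part recursively with the caps
$$h'_\nu=\min\{h_\nu,\ n^{-5}/\hat m_\nu\},$$
obtaining $t^+$. These caps are admissible: if $\nu$ has no nonzero row within the upper part, then either $h_\nu<\infty$ or $m_\nu>0$.

**Step 2.** Let $t^0=(t^-,t^+)$, so that $t^0\le h$. The two diagonal blocks of $M[t^0]$ have norm at most $\sigma_{j-1}$. Its off-diagonal block has squared Frobenius norm $\sum_\nu t^+_\nu m_\nu\le n^{-4}$. Hence
$$\|M[t^0]\|\le\sigma_{j-1}+n^{-2}\le\sigma_je^{-\alpha}.$$

Let $s$ be a competitor. Each row of $M[s]$ has norm at most one, so every upper node satisfies
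$$s_\nu m_\nu\le n^6\sum_{\nu'}\frac{s_\nu}{s_{\nu'}}\|M_{\nu\nu'}\|_F^2\le n^7.$$
It follows that $n^{-13}s\le h'$ on the upper part, so $n^{-13}s$ is a competitor there. Therefore $t^0\ge n^{-19}s$ on all nodes.

We may now replace $h$ by $\min\{h,e^Rt^0\}$ without changing the set of competitors. With $\sigma=\sigma_j$, we have
$$e^{-\delta/4}\le\sigma\le1,\qquad t^0\in\mathcal C(\sigma e^{-\alpha}),\qquad t^0\le h\le e^Rt^0. \tag{5}$$

**Step 3.** Given (5) and a nonempty set $J$ of nodes, Lemmas 3 and 4 below compute weights $t\in\mathcal C(\sigma)$ with $t\le2h$, together with a set $J'\subseteq J$. This set has $|J'|\ge|J|/2$, and $t_\nu\ge n^{-5}s_\nu$ for all $\nu\in J'$ and all competitors $s$. We call this computation a *round*.

Start with $J$ equal to the set of all nodes. Run rounds, each starting from $t^0$, and remove $J'$ from $J$ after each. After at most $1+\log_2n$ rounds, $J$ is empty. Return half the average of the weights found. By convexity, this vector lies in $\mathcal C(\sigma)$. It is at most $h$ and at least $n^{-6}s$ for every competitor, which completes the induction.

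**Step 4.** The algorithm sketches $n^{O(1)}$ rows in total. Conditionally on the past, the chi-square tail bound shows that a given row is inaccurate with probability at most $2\exp(-\Omega(\alpha^2d))$. So $d=O(\alpha^{-2}\log n)$ makes all sketches accurate with probability at least $1-1/n$. We abort if a bound on the number of iterations or rounds is exceeded.

A round makes $O(\zeta^{-2})=O(\alpha^{-2}\log^2n)$ iterations, each with $qd$ matrix-vector products, followed by $O(\ell d)$ further products. A subproblem therefore uses $O(\alpha^{-5}\log^5n)$ products with its own matrix and its transpose. The other work per product is linear in the number of rows, columns and nodes of the subproblem.

Subproblems at the same recursion depth use disjoint sets of stages. The total is thus $O(\alpha^{-5}\log^6n)=O(\delta^{-5}\log^{11}n)$ passes. $\square$

### B. Statement and proof of Lemma 2

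For a matrix $A$ with the node structure of $M$, let $\Phi(A)=\operatorname{tr}\big((A^\top A)^q\big)$ and
$$r_\nu=\sum_{\text{rows }i\text{ of }\nu}\big((AA^\top)^q\big)_{ii},\qquad c_\nu=\sum_{\text{columns }i\text{ of }\nu}\big((A^\top A)^q\big)_{ii}.$$
Both families sum to $\Phi(A)$. The next bound allows all weights to be updated simultaneously.

**Lemma 2.** *For all positive $\theta$,*
$$\Phi\big(A[\theta^{1/(2q)}]\big)\le\frac12\sum_\nu\big(r_\nu\theta_\nu+c_\nu/\theta_\nu\big).$$

*Proof.* The scaled matrix is $D_1AD_2$, where the diagonal matrices $D_1$ and $D_2$ have entries $\theta_\nu^{1/(4q)}$ and $\theta_\nu^{-1/(4q)}$. Cyclicity of the trace and Hölder's inequality for Schatten norms give
$$\Phi(D_1AD_2)=\operatorname{tr}\Big(\big((D_1^2A)^\top(AD_2^2)\big)^q\Big)\le\sqrt{\Phi(D_1^2A)\,\Phi(AD_2^2)}.$$
By Lemma 1,
$$\Phi(D_1^2A)=\operatorname{tr}\big((D_1^2AA^\top D_1^2)^q\big)\le\operatorname{tr}\big(D_1^{4q}(AA^\top)^q\big)=\sum_\nu r_\nu\theta_\nu.$$
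In the same way, $\Phi(AD_2^2)\le\sum_\nu c_\nu/\theta_\nu$. The inequality between the geometric and arithmetic means finishes the proof. $\square$

### C. Statement and proof of Lemma 3

Assume (5). Set $\lambda_\nu=\mu/|J|$ for $\nu\in J$, and $\lambda_\nu=0$ otherwise. Call a node *saturated* if $t_\nu\ge h_\nu$. In this subsection and the next, the sketches and their node blocks carry the Frobenius norm.

Starting from $t=t^0$, repeat the following steps.

1. With $A=M[t]/\sigma$ and a fresh $G$, compute the sketches $P=(A^\top A)^{(q-1)/2}G$ and $Y=AP$.
2. For every node, set
$$\pi_\nu=\sqrt{\|P_\nu\|^2+\lambda_\nu},\qquad a_\nu=e^\alpha\|Y_\nu\|+n^{-4},\qquad b_\nu=e^{-2\alpha}\pi_\nu-n^{-4}.$$
3. Set $g_\nu=\max\{b_\nu-a_\nu,0\}$ for unsaturated nodes, and $g_\nu=0$ for saturated ones. Stop if $\|g\|\le\zeta$.
4. Multiply each $t_\nu$ by $\theta_\nu^{1/(2q)}$, where $\theta_\nu=1+g_\nu/a_\nu$.

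**Lemma 3.** *The iteration stops after at most $2/\zeta^2$ updates. At that point, $t^0\le t\le2h$, $\|A\|\le1$ and $\|P\|\le2$. Moreover, there is a vector $v\ge0$ with $\|v\|\le4\zeta$ such that*
$$\pi_\nu\le e^{3\alpha}\|Y_\nu\|+v_\nu\quad\text{for all unsaturated }\nu. \tag{6}$$

*Proof.* Accuracy of $Y$ gives $a_\nu\ge\sqrt{r_\nu}$. For $x\ge0$ we have $x^{q-1}\le e^{2\alpha}x^q+e^{-2\alpha(q-1)}$. Applying this to $A^\top A$ and using the accuracy of $P$ gives
$$\|P_\nu\|^2\le e^{4\alpha}\big(c_\nu+ne^{-2\alpha q}\big)\le e^{4\alpha}(c_\nu+n^{-8}). \tag{7}$$
Hence $b_\nu\le\sqrt{c_\nu+\lambda_\nu}$.

Consider the potential
$$\Psi=\Phi(A)-q\sum_\nu\lambda_\nu\log(t_\nu/t^0_\nu).$$
By Lemma 2 and the inequality $\log\theta\ge1-1/\theta$, the change in $\Psi$ during an update is at most
$$\frac12\sum_\nu\Big[r_\nu(\theta_\nu-1)-(c_\nu+\lambda_\nu)(1-1/\theta_\nu)\Big].$$
If $g_\nu=0$, the bracket vanishes. Otherwise $\theta_\nu=b_\nu/a_\nu>1$, and the bracket is at most
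$$a_\nu^2(b_\nu/a_\nu-1)-b_\nu^2(1-a_\nu/b_\nu)=-g_\nu^2.$$
Each update therefore lowers $\Psi$ by more than $\zeta^2/2$. Initially, $\Psi\le ne^{-2\alpha q}\le1/2$ by (5).

We check by induction that $t^0\le t\le2h$. While this holds, the term subtracted in $\Psi$ lies between $0$ and $q\mu(R+1)\le1/2$. So $\Phi(A)\le1$ and $\Psi\ge-1/2$. In particular $b_\nu\le2$, and thus $\theta_\nu^{1/(2q)}\le(2n^4)^{1/(2q)}\le2$. Only unsaturated weights move, so the update preserves $t\le2h$.

Since $\Psi$ stays in $[-1/2,1/2]$, there are at most $2/\zeta^2$ updates. The bound $\Phi(A)\le1$ gives $\|A\|\le1$, and together with (7) it gives $\|P\|\le2$.

Finally, for unsaturated nodes the inequality $b_\nu\le a_\nu+g_\nu$ is (6) with $v_\nu=e^{2\alpha}(g_\nu+2n^{-4})$. The stopping rule and (4) give $\|v\|\le4\zeta$. $\square$

### D. Statement and proof of Lemma 4

Inequality (6) controls the error only in aggregate. To find individual nodes whose weights are nearly maximal, we clip the final sketch repeatedly.

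Set $\kappa^0_\nu=1$ for all $\nu$. For $k=0,\dots,2\ell-1$, define $P^k_\nu=\kappa^k_\nu P_\nu$ and $Y^k=AP^k$, and set
$$\kappa^{k+1}_\nu=\begin{cases}1&\text{if $\nu$ is saturated or }\pi_\nu=0,\\ \min\{1,\ e^{3\alpha}\|Y^k_\nu\|/\pi_\nu\}&\text{otherwise.}\end{cases}$$
Here the superscripts are indices. Let $J'$ be the set of $\nu\in J$ with $\kappa^k_\nu\ge1/2$ for some $k\in\{\ell+1,\dots,2\ell\}$.

**Lemma 4.** *We have $|J'|\ge|J|/2$. Moreover, $t_\nu\ge n^{-5}s_\nu$ for all $\nu\in J'$ and all competitors $s$.*

*Proof.* Define $E_k,F_k\ge0$ by
$$E_k^2=\sum_\nu(1-\kappa^k_\nu)^2\|P_\nu\|^2,\qquad F_k^2=\sum_\nu(1-\kappa^k_\nu)^2\lambda_\nu.$$
By (6), every node satisfies
$$(1-\kappa_\nu^{k+1})\pi_\nu\le v_\nu+e^{3\alpha}\|Y_\nu-Y^k_\nu\|.$$
Also, $\|Y-Y^k\|\le E_k$ because $\|A\|\le1$. Therefore
$$E_{k+1}^2+F_{k+1}^2\le(4\zeta+e^{3\alpha}E_k)^2.$$
Since $E_0=0$, this gives $E_k\le4\zeta k\,e^{3\alpha k}\le9\ell\zeta$ for $k\le2\ell$. Using $e^{3\alpha}-1\le4\alpha$, we obtain
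$$E_{k+1}^2-E_k^2+F_{k+1}^2\le\big(4\zeta+(e^{3\alpha}-1)E_k\big)\big(4\zeta+(e^{3\alpha}+1)E_k\big)\le100\ell\zeta^2.$$
Summing over $k$ yields $\sum_{k=1}^{2\ell}F_k^2\le200\ell^2\zeta^2$. So some $k\in\{\ell+1,\dots,2\ell\}$ has $F_k^2\le200\ell\zeta^2=\mu/8$. Each node of $J\setminus J'$ contributes at least $\mu/(4|J|)$ to this $F_k^2$. Hence $|J\setminus J'|\le|J|/2$.

Now fix a competitor $s$, and write $\|X\|_s^2=\sum_\nu(s_\nu/t_\nu)\|X_\nu\|^2$. Since $A[s/t]=M[s]/\sigma$, we have
$$\|Y^k\|_s\le e^{-3\delta/4}\|P^k\|_s.$$
Unsaturated nodes satisfy $\|P_\nu^{k+1}\|\le e^{3\alpha}\|Y^k_\nu\|$. Saturated nodes satisfy $s_\nu\le t_\nu$ and $P_\nu^{k+1}=P_\nu$. Therefore
$$\|P^{k+1}\|_s\le e^{3\alpha}\|Y^k\|_s+\|P\|\le e^{-\delta/2}\|P^k\|_s+2.$$
By (5), $s\le e^Rt$, so $\|P^0\|_s\le2e^{R/2}$. As $\ell\ge R/\delta$, every $k\ge\ell$ satisfies
$$e^{3\alpha}\|Y^k\|_s\le\|P^k\|_s\le2+\frac2{1-e^{-\delta/2}}\le\frac8\delta.$$

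Let $\nu\in J'$. If $\nu$ is saturated, then $t_\nu\ge s_\nu$. Otherwise, $e^{3\alpha}\|Y^k_\nu\|\ge\pi_\nu/2\ge\sqrt{\lambda_\nu}/2$ for some $k\ge\ell$. The last display and (4) then give
$$\frac{t_\nu}{s_\nu}\ge\frac{\delta^2\lambda_\nu}{256}\ge\frac{\delta^2\mu}{256n}\ge n^{-5}.\qquad\square$$

### E. Proof of Theorem 2

Let $\rho=e^{\delta/4}$. For a large constant $C$, set $n=\lceil(CN/(\delta\eta))^2\rceil$ and $m=\lceil12\delta^{-1}\log n\rceil$. Then $mN\le n$ and $n^{6/m}\le\rho^2$.

Form the direct sum of $m$ copies of the network matrix $M$. Each neuron of each copy is a node, which owns its row and its column. There are also *junction* nodes $0,\dots,m$. Junction $k$ owns the output rows of copy $k$ and the input columns of copy $k+1$, where these exist. Place junction $k$ at level $kK$, with the neurons of copy $k+1$ between junctions $k$ and $k+1$.

This is a triangular system, and one pass through it costs $m$ passes through the network. Give junction $0$ the cap $1$, and give all other nodes the cap $\infty$. Apply Theorem 1 with accuracy $\delta/4$ to obtain weights $t$. The cost and the success probability are as claimed.

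Let $(t^*,\gamma^*)$ be any positive solution of (2) for this $\rho$. Give junction $k$ the weight $s_k=(\rho^2\gamma^*)^{-k}$, and give neuron $i$ of copy $k+1$ the weight $s_kt^*_i/\gamma^*$. Multiplying (2) by $s_k/\gamma^*$ gives
$$\rho^2\Big(s_{k+1}\|z\|^2+\sum_i\frac{s_kt_i^*}{\gamma^*}y_i^2\Big)\le s_k\|u\|^2+\sum_i\frac{s_kt^*_i}{\gamma^*}p_i^2.$$
Summing over the copies shows that $s\in\mathcal C(1/\rho)$, so $s$ is a competitor. Taking the infimum over $\gamma^*$, we find that the junction weights satisfy
$$t_0\le1,\qquad t_m\ge n^{-6}\big(\rho L(\rho)\big)^{-2m}.$$

Choose the junction $k\in\{1,\dots,m\}$ that minimizes $\gamma=t_{k-1}/t_k$. Then $\gamma\le(t_0/t_m)^{1/m}\le\rho^4L(\rho)^2$. Restrict (3), with $\sigma=1$, to the columns of copy $k$, and divide by the junction weight $t_k$. The result is (2) with $\rho=1$ and this $\gamma$. Since $\rho^2=e^{\delta/2}\le1+\delta$, the theorem follows. $\square$

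### F. Proof of Theorem 3

For positive $(t,\gamma)$, inequality (2) says that the matrix
$$A(\rho,t,\gamma)=\operatorname{diag}(\rho\sqrt t,\,I)\;M\;\operatorname{diag}(\gamma^{-1/2}I,\,t^{-1/2})$$
has norm at most one.

Take positive solutions of (2) for $\rho=1$ and $\rho=2$, and interpolate $\rho$, $t$ and $\gamma$ geometrically with a complex exponent $\theta$. The resulting matrix is bounded and analytic on the strip $0\le\operatorname{Re}\theta\le1$. It has norm at most one on both boundary lines, because imaginary powers contribute only unitary diagonal factors. The three-lines theorem gives
$$L(2^\theta)\le L(1)^{1-\theta}L(2)^\theta\qquad(0\le\theta\le1).$$
Setting $2^\theta=1+\delta$ proves the bound on $(1+\delta)L(1+\delta)$. Monotonicity of $L$ gives $K_{\rm eff}\ge1$.

Next, let $A=A(1,t,\gamma)$ come from a positive certificate. Denote its blocks by $A_{kk'}$, indexed by levels $0\le k'<k\le K$, with the input at level $0$ and the output at level $K$. Consider the matrix polynomial in $\xi$ with blocks $\xi^{k-k'-1}A_{kk'}$. For $|\xi|=1$ it differs from $A$ by unitary diagonal factors. By the maximum principle, it has norm at most one at $\xi=1/2$.

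Its value there is $A(2,t',4^{K-1}\gamma)$, where $t'_i=4^{K-1-k}t_i$ at level $k$. Hence $L(2)\le2^{K-1}L(1)$, that is, $K_{\rm eff}\le K$.

For the residual network, let $\beta_k=\|V_k\|\|W_k\|$, and let $x_k$ now denote differences of states. Then $y_k=W_kx_k$ and $x_{k+1}=x_k+\frac12V_k(y_k+p_k)$, so
$$\|x_{k+1}\|\le(1+\tfrac12\beta_k)\|x_k\|+\beta_k\frac{\|p_k\|}{2\|W_k\|}.$$
The Cauchy–Schwarz inequality and $\|y_k\|\le\|W_k\|\|x_k\|$ give
$$\|x_{k+1}\|^2+\frac{\beta_k(1+\frac32\beta_k)}{4\|W_k\|^2}\big(4\|y_k\|^2-\|p_k\|^2\big)\le(1+\tfrac32\beta_k)^2\|x_k\|^2.$$
Chaining these inequalities yields $L(2)\le\exp(\frac32\sum_k\beta_k)$. The choice $p=-y$ gives $z=u$, so $L(1)\ge1$. Thus $K_{\rm eff}\le1+3\sum_k\beta_k$. $\square$

### G. Proof of Theorem 4

We place many independent random blocks in series and show that most of them must be queried often. Notation in this subsection is local.

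**Step 1.** It suffices to treat slopes in $[-1,1]$, for which the activation difference (1) is $p_i$. To pass to other slopes, duplicate each neuron and feed forward the difference of the two activations divided by $\overline s-\underline s$. By (1), the resulting signal is $(p_i-p_i')/2$.

A certificate for the doubled network gives one for the original, by setting $p'=-p$ and adding the two multipliers. Conversely, halving each multiplier of a certificate for the original gives one for the doubled network. Both conversions preserve $\gamma$. A product with a doubled weight matrix is simulated by one product with the original matrix.

**Step 2.** For $V\in\mathbb R^{m\times n}$ with rows $V_a$, a *block* consists of the three weight matrices $\mathbf 1_n$, $V$ and $\frac1m\mathbf 1_m^\top$. It has a scalar input and a scalar output. Define
$$\Gamma(V)=\max_X\frac1m\sum_a\|V_aX\|,$$
where $X$ ranges over matrices with $n$ rows of norm at most one. Our network consists of $g=K/3$ blocks in series, with matrices $V^{(1)},\dots,V^{(g)}$, joined by single neurons.

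Given a certificate, let $t_1,\dots,t_{g-1}$ be the multipliers of the joining neurons, and set $t_0=\gamma$ and $t_g=1$. Restrict (2) to the variables of block $k$. By summing over coordinates, this inequality also holds for vector-valued variables. Take a unit vector $e$ as the input, the rows of $X$ as the first-layer variables $p$, and $\|V^{(k)}_aX\|e$ as the second-layer variables. This gives $t_k\Gamma(V^{(k)})^2\le t_{k-1}$. The numbers $U_k=\sqrt{t_{k-1}/t_k}$ therefore satisfy
$$U_k\ge\Gamma(V^{(k)}),\qquad\prod_kU_k=\sqrt\gamma. \tag{8}$$

By semidefinite duality, $\Gamma(V)$ is the infimum of $\frac12(\sum_ad_a+\sum_id'_i)$ over positive $d,d'$ such that
$$\sum_a\frac{(V_ap)^2}{m^2d_a}\le\sum_id'_ip_i^2\quad\text{for all }p.$$
With $D=\sum_ad_a$, the first-layer multipliers $Dd'_i$ and the second-layer multipliers $D/(m^2d_a)$ certify the block with $\gamma=D\sum_id_i'$. Chaining these certificates gives
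$$L(1)\le\prod_k\Gamma(V^{(k)}). \tag{9}$$

**Step 3.** Let $n\ge3$ and $m=n(n-1)$. Let $H$ have the rows $(e_i\pm e_j)^\top/\sqrt2$ for $i<j$, so that $H^\top H=(m/n)I$. Take $V=H+\varepsilon G$, where $G$ has independent standard Gaussian entries and $\varepsilon=c_1/n$ for a small constant $c_1$.

Call $G$ *good* if $\|G\|\le C\sqrt m$ and $\|H^\top G\|_F\le C\sqrt{nm}$. For a large constant $C$, this has probability at least $0.99$. We claim that for good $G$ we have $\Gamma(V)\le2$, and that there is a matrix $S$ with
$$\|S-H\|_F\le\sqrt m/4,\qquad\Gamma(V')\ge\Gamma(V)+\tfrac1m\langle S,V'-V\rangle\quad\text{for all }V'. \tag{10}$$

Let $X$ be optimal for $V$, and define
$$E=XX^\top-I,\qquad \xi=\varepsilon\sqrt n,\qquad \psi(X)^2=\frac1m\sum_a(\|V_aX\|-1)^2.$$
The objective equals $\frac12\big(1+\langle V^\top V/m,XX^\top\rangle-\psi(X)^2\big)$. Comparing $X$ with $I$ and using $\operatorname{tr}E\le0$ gives
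$$\psi(X)^2\le\psi(I)^2+\|V^\top V/m-I/n\|_F\|E\|_F\le O(\xi^2)+O(\xi/\sqrt m)\|E\|_F.$$
On the other hand, $\|H_aX\|^2-1=\frac12(E_{ii}+E_{jj})\pm E_{ij}$, and all $E_{ii}$ are nonpositive. Hence
$$\|E\|_F^2\le\sum_a(\|H_aX\|^2-1)^2\le6\sum_a(\|H_aX\|-1)^2=O\big(m(\psi(X)+\xi)^2\big).$$
The two bounds imply $\psi(X)=O(\xi)$ and $\|E\|_F=O(\xi\sqrt m)$. In particular, $\Gamma(V)\le1+\psi(X)\le2$.

Let $Q$ have unit rows with $V_aX=\|V_aX\|Q_a$, and set $S=QX^\top$. Then $\Gamma(V')\ge\langle S,V'\rangle/m$, with equality at $V'=V$. Moreover,
$$S-H=HE+(Q-VX+\varepsilon GX)X^\top.$$
Since $\|H\|,\|X\|\le\sqrt n$ and $\|Q-VX\|_F=\sqrt m\,\psi(X)$, this has Frobenius norm $O(\xi\sqrt{nm})=O(c_1\sqrt m)$. This proves (10) for small $c_1$.

**Step 4.** Draw the $g$ blocks independently from this distribution. By averaging over its random choices, it suffices to consider a deterministic algorithm that makes at most $gn/8$ products. Call a block *light* if its matrix $V$ is queried at most $n/2$ times. At least $3g/4$ blocks are light.

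Condition on all answers, which determine the output. Fix a light block. Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of its left and right query vectors. Each query depends only on earlier answers and reveals a linear function of the Gaussian entries. By induction on the queries, $\Pi G\Pi'$ is still a standard Gaussian on the range of $G\mapsto\Pi G\Pi'$.

Projecting out one direction on either side removes at most $\|H\|^2=m/n$ from the squared Frobenius norm. So $\|\Pi H\Pi'\|_F^2\ge m/2$. Let $\Delta=\Pi H\Pi'/\|\Pi H\Pi'\|_F$. Every $S$ as in (10) satisfies
$$\langle S,\Delta\rangle\ge\sqrt{m/2}-\sqrt m/4\ge\sqrt m/3.$$

Condition also on the component of $G$ orthogonal to $\Delta$. The remaining coordinate $x=\langle G,\Delta\rangle$ is standard normal. By (10), moving from a good value $x$ to any $x'>x$ increases $\Gamma$ by at least $\varepsilon(x'-x)/(3\sqrt m)$.

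Call block $k$ *tight* if $U_k$ is defined and $e^{-12\delta}U_k\le\Gamma(V^{(k)})\le U_k$. At two good and tight values of $x$, the values of $\Gamma$ differ by $O(\delta)$. All such $x$ therefore lie in an interval of length $O(\delta\sqrt m/\varepsilon)=O(\delta n^2/c_1)$.

Choose $n=\lfloor c_2/\sqrt\delta\rfloor$, with $c_2$ so small that this length is at most $0.01$ and the width $2m$ is at most $1/\delta$. Each block is then light and tight with probability at most $0.02$.

If the algorithm succeeds, then by (8) and (9) the nonnegative numbers $\log(U_k/\Gamma(V^{(k)}))$ sum to at most $3g\delta$. So at most $g/4$ blocks fail to be tight, and at least $g/2$ blocks are both light and tight. By Markov's inequality, this has probability at most $0.04$. Success with probability $2/3$ therefore requires more than $gn/8=\Omega(K/\sqrt\delta)$ products. $\square$
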